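\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}

\title{A short proof of the coverage of hierarchical Bayes credible balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Theorem 1.1 of Szab\'o, van der Vaart and van Zanten \cite{Rej} asserts that
inflated hierarchical Bayes credible balls cover polished tail parameters
uniformly. We give an elementary, self-contained proof, based on one Gaussian
integral and the strong law of large numbers. It allows a wider range of
regularities and a smaller inflation factor. The printed statement admits
some hyperpriors, unbounded and irregular near zero, for which it is false.
We prove it for all the others, and prove it for these exceptional
hyperpriors under a norm bound weaker than the one used implicitly in
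\cite{Rej}. Section~1 contains the complete proof, Section~2 shows that the
exception cannot be removed, and Section~3 discusses earlier work.

\section{Coverage of hierarchical credible balls}

The model is that of \cite{SzVZ,Rej}. One observes $X=(X_1,X_2,\ldots)$, where
\[
X_i=\kappa_i\theta_{0,i}+n^{-1/2}Z_i,\qquad
C^{-2}i^{-2p}\le\kappa_i^2\le C^2i^{-2p},
\]
the $Z_i$ are independent standard normal variables, $p\ge0$ and $C\ge1$.
Given $L_0\ge1$, $N_0>0$ and $\rho\ge2$, the polished tail class
$\Theta_{pt}$ consists of the $\theta\in\ell^2$ with $\theta_1=0$ and
\begin{equation}\label{pt}
\sum_{i\ge N}\theta_i^2\le L_0\sum_{N\le i\le\rho N}\theta_i^2
\qquad\text{for all integers }N\ge N_0 .
\end{equation}
The condition $\theta_1=0$ is the standing convention of
\cite[Section 2.1]{SzVZ}.

Let $\Pi_\alpha=\bigotimes_iN(0,i^{-1-2\alpha})$, and let $\lambda$ be a
probability density on $(0,\infty)$ with distribution function $\Lambda$. The
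prior is proportional to $\int_0^A\Pi_\alpha\,\lambda(\alpha)\,d\alpha$. Write
$\|\cdot\|$ for the $\ell^2$-norm, $\hat\theta_n$ for the posterior mean, and
$\hat r_{n,\gamma}$ for the posterior $(1-\gamma)$-quantile of
$\|\theta-\hat\theta_n\|$, where $0<\gamma<1$. The inflated credible ball is
\[
\hat C_n(L)=\{\theta\in\ell^2:\|\theta-\hat\theta_n\|\le L\hat r_{n,\gamma}\}.
\]

The assumption in \cite{Rej} is that, for some $c_1,c_2\ge0$ and $c_3$, the
density $\lambda$ is bounded away from zero on $(0,c_1]$ and lies between two
positive multiples of $\alpha^{-c_3}e^{-c_2\alpha}$ on $(c_1,\infty)$. We use
only that, for some $c_0,k>0$,
\begin{equation}\label{lower}
\lambda(\alpha)\ge c_0\,\alpha^ke^{-k\alpha},\qquad\alpha>0,
\end{equation}
which follows from that assumption with any $k>c_2+|c_3|$. Uniformity over
parameters of arbitrarily large norm turns out to depend on the doubling
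condition
\begin{equation}\label{doubling}
R:=\sup_{x>0}\Lambda(2x)/\Lambda(x)<\infty .
\end{equation}
This holds whenever $\lambda$ is of the order of a power of $\alpha$ as
$\alpha\downarrow0$. In particular, it follows from the assumption in
\cite{Rej} if $c_1=0$ or if $\lambda$ is bounded near zero.

\begin{theorem}\label{main}
Assume \eqref{lower}. There is a constant $D=D(C,p,L_0,\rho,\gamma)$ such that
the following holds whenever $0<A=A_n=o(\log n)$ and $L_n\ge D(3\rho)^{A_n}$.
\begin{itemize}
\item[(i)] If $\lambda$ satisfies \eqref{doubling}, then
\begin{equation}\label{coverage}
\inf_{\theta_0\in\Theta_{pt}}P_{\theta_0}\bigl(\theta_0\in\hat C_n(L_n)\bigr)\to1 .
\end{equation}
\item[(ii)] With or without \eqref{doubling}, assertion \eqref{coverage} holds
with the infimum restricted to $\|\theta_0\|\le M_n$, for any $M_n\ge1$ with
$\log M_n=o(n^{1/(1+2p)})$.
\end{itemize}
\end{theorem}

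For fixed $A$ the inflation factor is constant, as in the first assertion of
\cite[Theorem~1.1]{Rej}. The second assertion there has $A_n$ at most a
multiple of $\sqrt{\log n}$ and $L_n$ of the order $(3\rho^{3(1+2p)})^{A_n}$,
and is included as well. By Theorem~\ref{necessity} below, \eqref{coverage} is
false for every choice of $L_n$ if \eqref{doubling} fails.

Before the proof we record the conjugate formulas. In this section the
constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $C,p,L_0,\rho$.
Put $\sigma_i=1/(\sqrt n\kappa_i)$ and
$Y_i=X_i/\kappa_i=\theta_{0,i}+\sigma_iZ_i$. For $\alpha\ge0$ define the
effective dimension $m_\alpha=n^{1/(1+2\alpha+2p)}$ and
\begin{equation}\label{weights}
w_i(\alpha)=\frac1{1+u_i(\alpha)},\qquad
u_i(\alpha)=\sigma_i^2i^{1+2\alpha}\ge C^{-2}(i/m_\alpha)^{1+2\alpha+2p}.
\end{equation}
Given $\alpha>0$, the posterior $\Pi_\alpha(\cdot\mid X)$ has independent
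normal coordinates with means $\hat\theta_{n,\alpha,i}=w_i(\alpha)Y_i$ and
variances
\begin{equation}\label{variances}
v_i(\alpha)=w_i(\alpha)\sigma_i^2\asymp(i^{2p}/n)\wedge i^{-1-2\alpha}.
\end{equation}
The posterior density of $\alpha$ on $(0,A]$ is proportional to
$e^{\ell_n(\alpha)}\lambda(\alpha)$, where
\[
\ell_n(\alpha)=\frac12\sum_i\Bigl(\log\bigl(1-w_i(\alpha)\bigr)
+w_i(\alpha)Y_i^2/\sigma_i^2\Bigr).
\]
The bias $b$ and the posterior spread $s$ are given by
\[
b(\alpha)^2=\sum_i\bigl(1-w_i(\alpha)\bigr)^2\theta_{0,i}^2,\qquad
s(\alpha)^2=\sum_iv_i(\alpha).
\]
The two terms in the minimum in \eqref{variances} cross at $i=m_\alpha$. Thus
the indices $i\le m_\alpha$ contribute at least a multiple of
$m_\alpha^{1+2p}/n=m_\alpha^{-2\alpha}$ to $s(\alpha)^2$, and the others at
least a multiple of $(2m_\alpha)^{-2\alpha}/\alpha$. Using the first bound for
$\alpha\ge1$ and the second for $\alpha<1$, we obtain
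\begin{equation}\label{spread}
s(\alpha)^2\gtrsim(1+1/\alpha)\,m_\alpha^{-2\alpha}.
\end{equation}
Finally, for $\xi\sim N(\mu,v)$ and $t\ge0$, completing the square gives
\begin{equation}\label{gauss}
\E e^{-t\xi^2/2}=\Bigl[(1+tv)\exp\Bigl(\frac{t\mu^2}{1+tv}\Bigr)\Bigr]^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $K^2=K_0(1+A)(2\rho)^{2A}$, for a constant $K_0\ge1$ to be chosen, and set
\[
a=\sup\{\alpha\in(0,A]:b(\alpha)\le Ks(\alpha)\}.
\]
Both $b$ and $s$ are continuous, $b$ is bounded and nondecreasing, and $s$
decreases from $s(0+)=\infty$. Hence $a>0$, we have $b\le Ks$ on $(0,a]$, and
$b(a)=Ks(a)$ if $a<A$. Let $\Omega_n$ be the event that
$\sum_{i\le j}Z_i^2\le2j$ for all $j\ge m_A-1$. This event does not involve
$\theta_0$. Since $A=o(\log n)$, we have $m_A\to\infty$, so its probability
tends to one by the strong law of large numbers.

We shall show that, for all $\alpha\in(0,A]$, $z\in\ell^2$ and $r>0$, and some
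$C_1\lesssim1$,
\begin{gather}
\Pi_\alpha\bigl(\|\theta-z\|\le r\mid X\bigr)
\le\frac{3r}{\|\hat\theta_{n,\alpha}-z\|+s(\alpha)},\label{ball}\\
\|\hat\theta_{n,\alpha}-\E_{\theta_0}\hat\theta_{n,\alpha}\|
\le C_1s(\alpha)\quad\text{on }\Omega_n,\label{noise}
\end{gather}
and that, uniformly over the parameters in (i) or (ii),
\begin{equation}\label{oversmooth}
\E_{\theta_0}\Pi(\alpha>a\mid X)\to0 .
\end{equation}

These three assertions imply the theorem. Suppose that $\Omega_n$ occurs and
$\theta_0\notin\hat C_n(L)$. By \eqref{noise}, for every $\alpha\le a$,
\[
L\hat r_{n,\gamma}<\|\hat\theta_n-\theta_0\|
\le(K+C_1)\bigl(\|\hat\theta_{n,\alpha}-\hat\theta_n\|+s(\alpha)\bigr).
\]
By \eqref{ball}, each of these $\Pi_\alpha(\cdot\mid X)$ gives $\hat C_n(1)$
mass at most $3(K+C_1)/L$. Averaging over $\alpha$ yields
$1-\gamma\le3(K+C_1)/L+\Pi(\alpha>a\mid X)$. For $L\ge6(K+C_1)/(1-\gamma)$,
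Markov's inequality therefore gives
\[
P_{\theta_0}\bigl(\theta_0\notin\hat C_n(L)\bigr)
\le P(\Omega_n^c)+\frac2{1-\gamma}\,\E_{\theta_0}\Pi(\alpha>a\mid X)\to0 .
\]
As $\sqrt{1+A}\,2^A\lesssim3^A$, this applies to $L\ge D(3\rho)^A$ for a
suitable $D$.

\medskip
To prove \eqref{ball}, note that the right side of \eqref{gauss} is at most
$(1+tv+t\mu^2)^{-1/2}$, because $e^x\ge1+x$. Markov's inequality, applied to
$\exp(-\|\theta-z\|^2/(2r^2))$, bounds the probability in \eqref{ball} by
\[
\sqrt e\,\prod_i\Bigl(1+\frac{v_i(\alpha)+(\hat\theta_{n,\alpha,i}-z_i)^2}{r^2}\Bigr)^{-1/2}
\le\frac{\sqrt e\,r}{\bigl(s(\alpha)^2+\|\hat\theta_{n,\alpha}-z\|^2\bigr)^{1/2}} .
\]
This suffices, since $\sqrt{2e}<3$.

\medskip
For \eqref{noise}, put $\bar v_i=(i\vee m_\alpha)^{-1-2\alpha}$. By
\eqref{variances} the square of the left side is
$\sum_iw_i(\alpha)^2\sigma_i^2Z_i^2\lesssim\sum_i\bar v_iZ_i^2$. The
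differences $\bar v_j-\bar v_{j+1}$ are nonnegative and vanish for $j<m_A-1$.
Hence, on $\Omega_n$,
\[
\sum_i\bar v_iZ_i^2=\sum_j(\bar v_j-\bar v_{j+1})\sum_{i\le j}Z_i^2
\le2\sum_i\bar v_i\le2\int_0^\infty(x\vee m_\alpha)^{-1-2\alpha}\,dx .
\]
The right side equals $(2+1/\alpha)m_\alpha^{-2\alpha}$, and \eqref{noise}
follows from \eqref{spread}.

\medskip
It remains to prove \eqref{oversmooth}. We may assume that $a<A$ and
$m_A\ge e\vee N_0\vee k$. Set
\[
m=m_a\ge m_A,\qquad h=\frac a2\wedge\frac1{\log m},\qquad I=(a-2h,a-h).
\]
Then
\begin{equation}\label{window}
\log\frac{m_\beta}m=\frac{2(a-\beta)\log m}{1+2\beta+2p}\le4,
\qquad a-2h\le\beta\le a .
\end{equation}
We claim that, for a sufficiently large $K_0=K_0(C,p,L_0,\rho)$,
\begin{equation}\label{ratio}
\E_{\theta_0}e^{\ell_n(\alpha)-\ell_n(\beta)}\le e^{-m(A+\alpha/a)},
\qquad\beta\in I,\quad a\le\alpha\le A .
\end{equation}
With $d_i=w_i(\beta)-w_i(\alpha)\in[0,1]$, independence and \eqref{gauss} give
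\[
2\log\E_{\theta_0}e^{\ell_n(\alpha)-\ell_n(\beta)}
=\sum_i\log\frac{1-w_i(\alpha)}{(1-w_i(\beta))(1+d_i)}
-\sum_i\frac{d_i\theta_{0,i}^2}{(1+d_i)\sigma_i^2}=:S_1-S_2 .
\]
Since $1+d_i\ge(1-w_i(\alpha))(1+w_i(\beta))$, the fraction in $S_1$ is at most
\[
\frac1{1-w_i(\beta)^2}\le1+u_i(\beta)^{-2}
\le\bigl(1+C^4m_\beta^2/i^2\bigr)^{1+2\beta+2p}.
\]
Comparison with $\int_0^\infty\log(1+y^2/x^2)\,dx=\pi y$, followed by
\eqref{window}, shows that
\[
S_1\le\pi C^2(1+2\beta+2p)\,m_\beta\lesssim m(1+A)\le m(A+\alpha/a).
\]

We bound $S_2$ from below by the bias. Let $J=2\rho m$. By \eqref{weights},
$1-w_i(a)\ge1/(1+C^2)$ for $i\ge m$. Thus \eqref{pt} with $N=\lceil m\rceil$,
together with $\theta_{0,1}=0$, gives
\begin{equation}\label{head}
b(a)^2\le\bigl(1+L_0(1+C^2)^2\bigr)
\sum_{2\le i\le J}\bigl(1-w_i(a)\bigr)^2\theta_{0,i}^2 .
\end{equation}
Let $f(x)=1-x^{-2(\alpha-\beta)}$, so that
$d_i=w_i(\beta)(1-w_i(\alpha))f(i)\ge w_i(a)(1-w_i(a))f(i)$. The function $f$
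is increasing and concave with $f(1)=0$, whence $f(i)\ge if(m)/(2J)$ for
$2\le i\le J$. For these $i$, using $w_i=(1-w_i)/u_i$,
\[
\frac{d_i}{\sigma_i^2(1-w_i(a))^2}\ge\frac{f(i)}{\sigma_i^4i^{1+2a}}
\gtrsim\frac{n^2f(m)}{J^{1+2a+4p}}\gtrsim(2\rho)^{-2A}m^{1+2a}f(m).
\]
Now combine this with \eqref{head}, the equality $b(a)=Ks(a)$, the bound
\eqref{spread} and the inequality $1-e^{-2x}\ge(1\wedge x)/2$. The result is
\[
S_2\gtrsim K_0\,mT,\qquad
T=(1+A)(1+1/a)\min\{1,(\alpha-\beta)\log m\}.
\]
Recall that $\log m\ge1$. From $\alpha-\beta\ge h$ we get $2T\ge1+A$. From
$\alpha-\beta\ge\alpha-a$ and $\alpha-a\le A$ we get $T\ge(\alpha-a)/a$. Adding
these gives $3T\ge A+\alpha/a$, so \eqref{ratio} holds for $K_0$ large enough.

Write $\lambda(I)=\int_I\lambda$. The Cauchy--Schwarz inequality gives
$\lambda(I)^2\le\int_Ie^{\ell_n}\lambda\int_Ie^{-\ell_n}\lambda$, and hence
\[
\Pi(\alpha>a\mid X)\le\frac1{\lambda(I)^2}\int_a^A\!\!\int_I
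e^{\ell_n(\alpha)-\ell_n(\beta)}\lambda(\beta)\lambda(\alpha)\,d\beta\,d\alpha .
\]
By \eqref{lower}, $\lambda(I)\ge c_0e^{-kA}h^{k+1}/(k+1)$. Taking expectations
and using \eqref{ratio} and $m\ge k$, we find
\begin{equation}\label{final}
\E_{\theta_0}\Pi(\alpha>a\mid X)
\le\frac{e^{-mA}}{\lambda(I)}\int_a^Ae^{-m\alpha/a}\lambda(\alpha)\,d\alpha
\le\frac{(k+1)\,e^{-m}}{c_0\,h^{k+1}} .
\end{equation}
If $h=1/\log m$, then this tends to zero uniformly, because
$m\ge m_A\to\infty$.

Otherwise $h=a/2$ and $I=(0,a/2)$. In case (i) we split the integral at the
points $2^ja$, and bound the middle term of \eqref{final} by
\[
\sum_{j\ge0}e^{-2^jm}\,\frac{\Lambda(2^{j+1}a)}{\Lambda(a/2)}
\le\sum_{j\ge0}R^{j+2}e^{-2^jm_A}\to0 .
\]
In case (ii) we have $M_n^2\ge b(a)^2\ge s(a)^2\gtrsim1/h$, by \eqref{spread}
and $a\log m\le2$. Moreover $m\ge e^{-4}n^{1/(1+2p)}$, by \eqref{window} with
$\beta=0$. By the assumption on $M_n$, the right side of \eqref{final} again
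tends to zero uniformly.
\end{proof}

No property of the posterior mean was used. The theorem therefore holds, with
the same constant $D$, for credible balls around any measurable center.

\section{Hyperpriors near zero}

The class $\Theta_{pt}$ is a cone, and so is unbounded. The proof in
\cite{Rej} uses the estimate $\|\theta_0\|^2+1\lesssim1$, which is not uniform
over this class. Part (ii) of Theorem~\ref{main} contains the result for
bounded subsets. The next theorem, which is not needed for
Theorem~\ref{main}, shows that part (i) includes every hyperprior of
\cite{Rej} for which the unrestricted statement is true.

\begin{theorem}\label{necessity}
Let $\lambda$ be a positive probability density for which \eqref{doubling}
fails. Then, for all $n$, $A$ and $L$,
\[
\inf_{\theta_0\in\Theta_{pt}}P_{\theta_0}\bigl(\theta_0\in\hat C_n(L)\bigr)=0 .
\]
\end{theorem}

\begin{proof}
Choose $x_j$ with $R_j=\Lambda(2x_j)/\Lambda(x_j)\to\infty$. Necessarily
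$x_j\to0$. Let $t_j=(\log R_j)^{1/4}x_j^{-1/2}$ and take
$\theta_0=t_je_2\in\Theta_{pt}$, where $e_2$ is the second unit vector. We keep
$n$ fixed and use the same noise $(Z_i)$ for all $j$. By dominated convergence
it suffices to show that, almost surely, $\theta_0\notin\hat C_n(L)$ for all
large $j$.

The function $G(\alpha)=\ell_n(\alpha)-w_2(\alpha)Y_2^2/(2\sigma_2^2)$ does
not depend on $j$. It satisfies
\[
G'=w_2\log2+\sum_{i\ge3}\bigl(w_i^2-w_i(1-w_i)(Z_i^2-1)\bigr)\log i,
\]
where almost surely the series converges locally uniformly on $(0,\infty)$.
Since $w_i\le C^2n/i$, the mean and variance of $G'(\alpha)$ are bounded in
$\alpha$. Hence $\int_0^A|G'|<\infty$, and $G$ is bounded on $(0,A]$, almost
surely. Also, because $w_i(0)^2\sigma_i^2\le C^2n/i^2$,
\begin{equation}\label{rest}
\sup_{j,\alpha}\|\hat\theta_{n,\alpha}-w_2(\alpha)Y_2e_2\|^2
\le\sum_iw_i(0)^2\sigma_i^2Z_i^2<\infty
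\end{equation}
almost surely. Fix a realization with both properties, and note that
$Y_2/t_j\to1$.

The posterior density of $\alpha$ is proportional to $e^{G-Y_2^2g}\lambda$,
where $g(\alpha)=(w_2(0)-w_2(\alpha))/(2\sigma_2^2)$. This function is
positive and strictly increasing, and is $O(\alpha)$ near zero. Therefore the
posterior of $\alpha$ converges weakly to the point mass at zero, while
\[
\Pi(\alpha\le x_j\mid X)=O\bigl(R_j^{-1}e^{Y_2^2g(2x_j)}\bigr)
=O\bigl(R_j^{-1}e^{O(\sqrt{\log R_j})}\bigr)\to0 .
\]
For $\alpha>x_j$ we have
$s(\alpha)^2\le\sum_ii^{-1-2\alpha}\le1+1/(2x_j)=o(t_j^2)$. Together with
\eqref{rest}, these facts show that $\hat\theta_n/t_j\to w_2(0)e_2$, and that
the posterior of $\theta/t_j$ concentrates at the same point. Thus
$\hat r_{n,\gamma}/t_j\to0$, whereas
$\|\theta_0-\hat\theta_n\|/t_j\to1-w_2(0)>0$.
\end{proof}

For an example, let $x_j=2^{-2^j}$ and
\[
\lambda(\alpha)\propto e^{-\alpha}+\sum_{j\ge1}x_j^{-1/2}1_{(x_j,2x_j)}(\alpha).
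\]
This density meets the assumption of \cite{Rej} with $c_1=c_2=1$ and $c_3=0$.
It violates \eqref{doubling}, since $\Lambda(x_j)$ is of the order $x_j$ and
$\Lambda(2x_j)$ is of the order $x_j^{1/2}$.

\section{Earlier work}

The proof in \cite{Rej} confines the posterior of $\alpha$ to an interval
$[\underline\alpha_n,\overline\alpha_n]$. It bounds the error of the posterior
mean by the rate at the left endpoint, bounds the radius from below by the
rate at the right endpoint, and compares the two rates. For this it imports
Theorem~5.1 and the estimates (5.7)--(5.11) of \cite{SzVZ}, and the posterior
tail bound of \cite[Section~7]{KSzVZ}. These rest in turn on uniform bounds
for the derivative of $\ell_n$ and for the stochastic error of
$\hat\theta_{n,\alpha}$.

In Section~1, inequality \eqref{ball} compares the error and the radius at one
and the same value of $\alpha$. Small values of $\alpha$ then do no harm, so
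the lower endpoint, the comparison of the endpoints and the analysis of the
hierarchical posterior mean all drop out. The remaining one-sided bound
\eqref{oversmooth} needs only the expected likelihood ratio at two fixed
points, and no maximal inequality. A lower bound on $\alpha$ does matter for
the size of the ball, which is a separate question from the coverage theorem.

Several ingredients are borrowed. The use of the polished tail condition at
the effective dimension comes from \cite{SzVZ}, and the comparison with a
window of hyperparameters of inverse logarithmic width from \cite{KSzVZ}.
Bounding the posterior of a discrete hyperparameter through Gaussian
expectations of marginal likelihood ratios is a technique of Belitser and
Ghosal \cite{BG} and Belitser \cite{Bel}. The latter paper also derives
coverage from small ball bounds around arbitrary centers, stated at a
deterministic oracle rate, and applies this to empirical Bayes mixtures of
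truncated priors. Up to its constant, \eqref{ball} is a special case of the
inequality of Carbery and Wright \cite{CW}, and its proof by the Laplace
transform is a standard argument for positive quadratic forms.

Coverage of hierarchical credible balls has also been studied for other
families of priors. Sniekers and van der Vaart \cite{SvdV} treat Gaussian
priors with a random scale, Rousseau and Szab\'o \cite{RS} sieve priors, Hadji
and Szab\'o \cite{HS} squared exponential kernels, and Ohn \cite{Ohn} neural
networks. We are not aware of an earlier simplification of the proof for the
prior considered here.

\end{document}
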